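# OPTIMAL BIVARIATE KERNELS AND THE MINIMAX DEFICIENCY OF UNSMOOTHED CONDITIONAL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G_x$ denote the conditional distribution function of $Y$ given $X=x$. We determine how much smoothing in the response can improve the estimation of $G_{x_0}(y)$, and which bivariate kernel does it best. The conditional densities are assumed Hölder of order $\gamma$ near $y$ and bounded below at $y$. The design is known, and the minimax weights of the unsmoothed problem are spread regularly over $N\to\infty$ observations. The risk is the largest squared bias plus the largest variance. The best relative gain is of order $N^{-1/(2\gamma)}$. We find its constant among all linear estimators for $\gamma>0$, and among all estimators for $\gamma>1/2$. It is attained by giving each observation a response bandwidth proportional to the power $1/\gamma$ of its weight. For a uniform design and smoothness of order two in both variables, the best product kernel obtains only $14/15$ of the gain. For uniform designs and shrinking neighborhoods, the order $N^{-1/(2\gamma)}$ is also shown to be exact for the minimax mean square error of arbitrary estimators.

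## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs, let $G_x$ be the conditional distribution function (d.f.) of $Y_i$ given $X_i=x$, and let $\theta=G_{x_0}(y)$ for fixed $x_0$ and $y$. The Nadaraya–Watson, local polynomial and rank nearest neighbor (RNN) estimators of $\theta$ (see Stute [17]) have the form

$$T=\sum_{i=1}^n W_{i}(\mathbf X,Y_i),\qquad \mathbf X=(X_1,\dots,X_n). \tag{1.1}$$

We call such estimators *linear*. A linear estimator is of *product type* if $T=c(\mathbf X)+\sum w_i(\mathbf X)k(Y_i)$ with a single nonrandom function $k$, which may depend on $n$. An estimator, linear or not, is *unsmoothed* if it depends only on $\mathbf X$ and the indicators $I_{[Y_i\le y]}$.

Mehra, Krishnaiah and Rao [13] proved asymptotic normality for estimators built from a general bivariate kernel. They then specialized to product kernels and showed that suitable smoothing makes the deficiency of the unsmoothed estimator, in the sense of Hodges and Lehmann [8], diverge. Their comparison neglects the squared bias against $1/n$, and so concerns bandwidths below the optimal order. The general kernel plays no part in it. This suggests the question studied here: *when both sides are tuned optimally, how large can the deficiency be, and does it take a non-product kernel to reach it?*

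Without covariates, the deficiency of the empirical d.f. was studied by Reiss [15], Falk [4] and Berg and Politis [1], and a second order minimax theory was given by Golubev and Levit [5]. With covariates, product type smoothing was developed by Yu and Jones [18], Hansen [7] and Li and Racine [11]. Mean square error expansions of their kind already indicate the order $n^{-2/5}$ for the response bandwidth in the twice differentiable case. They do not bound what other estimators can do. The minimax results for conditional laws in Efromovich [3], Pic et al. [14] and Kunkel et al. [10] are of first order. We know of no earlier second order lower bound for $G_{x_0}(y)$.

Our main criterion is

$$\mathcal R(T)=\sup\,(ET-\theta)^2+\sup\operatorname{Var}T, \tag{1.2}$$

with both suprema taken over the model. Let $N$ be the effective sample size and $\gamma$ the Hölder order of the conditional densities. Under the assumptions of Section 2 we obtain the following.

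1. Smoothing lowers the minimax risk by a fraction of order $N^{-1/(2\gamma)}$. We find the constant among linear estimators for every $\gamma>0$, and among all estimators for $\gamma>1/2$.
2. An optimal kernel smooths an observation of weight $w$ with a bandwidth proportional to $|w|^{1/\gamma}$. Its shape is the $L^2$ projection of the Heaviside function on a Hölder ball. We also find the exact gain of the best product kernel.
3. For the uniform design and the classes of Section 4, the deficiency in effective sample size is unbounded if and only if $\gamma>1/2$. There is no such threshold without covariates, where the usual balance gives a relative gain $N^{-1/(2\gamma+1)}$ for every $\gamma>0$.
4. On shrinking neighborhoods in those classes, the order $N^{-1/(2\gamma)}$ is also exact for the ordinary minimax mean square error (MSE), nonlinear estimators being allowed on both sides.

The reason for the second statement is simple. Smoothing one observation saves variance in proportion to the square of its weight. The bias it creates is added to a bias in $x$ that is already present, and so costs in proportion to the weight itself. Heavy observations should therefore be smoothed more than light ones.

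The lower bounds use the hardest one-dimensional subfamilies of Donoho [2], together with the information inequality as in Low [12]. Section 2 gives the assumptions and constructs the kernel. Section 3 finds the second order risk, Section 4 treats deficiencies, and Section 5 states what is left open.

## 2. Assumptions and Preliminaries

### 2.1. Assumptions

The $X_i$ take values in any measurable space and have known laws, whose sum is denoted by $\nu=\nu_n$. This includes fixed designs, and hence inference conditional on $\mathbf X$. An unknown design is treated in Theorem 4.2. For $\gamma>0$ put $l=\lceil\gamma\rceil-1$ and, for a function $\varphi$ on an interval,

$$[\varphi]_\gamma=\sup_{s\ne t}\frac{|\varphi^{(l)}(s)-\varphi^{(l)}(t)|}{|s-t|^{\gamma-l}} .$$

The model $\mathcal P$ consists of all families $(G_x)$ that satisfy A.I and A.II.

**A.I.** Each $G_x$ has a density $g_x$ on $[y-\tau,y+\tau]$, with $[g_x]_\gamma\le M$ there and $g_x(y)\ge g_*$. The positive constants $\gamma,M,g_*,\tau$ are fixed, and $2\tau g_*\le1$.

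**A.II.** The function $f(x)=G_x(y)-\frac12$ belongs to a convex class $\mathcal C=\mathcal C_n$ with $\mathcal C=-\mathcal C$.

The last assumption concerns only the unsmoothed problem.

**A.III.** (i) There are $D\in\mathcal C$ and $B>0$ such that the weight function $w=4BD$ satisfies

$$\sup_{f\in\mathcal C}\Big|f(x_0)-\int wf\,d\nu\Big|=D(x_0)-\int wD\,d\nu=B. \tag{2.1}$$

(ii) $N=\nu\{D\ne0\}\to\infty$, $\int D^2d\nu\asymp1$, and $D(x_0)\asymp\sup|D|\asymp N^{-1/2}$.

Part (i) is the usual saddle point condition. It holds whenever $D$ maximizes $f(x_0)^2/(1+4\int f^2d\nu)$ over $\mathcal C$ with $D(x_0)>0$, as one sees by differentiating along segments from $D$. Part (ii) says that the weights are carried by about $N$ observations, none of them dominant, and that bias and standard deviation have the same order. Both parts are verified for standard classes in Lemma 4.1.

Put $I_0=4\int D^2d\nu$. By (2.1), $D(x_0)=B(1+I_0)$, and so

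$$R_n:=B^2+\frac14\int w^2d\nu=\frac{D(x_0)^2}{1+I_0}=BD(x_0)\asymp N^{-1}. \tag{2.2}$$

Let $\bar w=\int w^2d\nu\big/\int|w|\,d\nu$. The Cauchy–Schwarz inequality gives $\bar w\asymp\sup|w|\asymp N^{-1}$. Our response bandwidths are

$$b(x)=\Big(\frac{g_*|w(x)|}{MB}\Big)^{1/\gamma},\qquad \bar b=\Big(\frac{g_*\bar w}{MB}\Big)^{1/\gamma}, \tag{2.3}$$

and $\sup b\asymp\bar b\asymp N^{-1/(2\gamma)}$.

### 2.2. Preliminaries

We shall use the following fact. On an interval of fixed length, bounds on $[\varphi]_\gamma$ and $\int|\varphi|$ bound $\varphi,\dots,\varphi^{(l)}$ uniformly and define a compact subset of $C^l$. This follows from Taylor's formula, the equivalence of norms on polynomials of degree at most $l$, and the Arzelà–Ascoli theorem.

Let $H(s)=I_{[s\ge0]}$ and define

$$\kappa=\inf\Big\{\int_{\mathbb R}(K-H)^2ds:\ [K]_\gamma\le1\Big\}. \tag{2.4}$$

Let $\kappa_r$ be the same infimum with $[-r,r]$ in place of $\mathbb R$. By compactness and strict convexity it has a unique minimizer $K_r$, and uniqueness gives $K_r(s)+K_r(-s)=1$. We extend $K_r$ by $H$ outside $[-r,r]$ and set

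$$\Delta_r=K_r-H,\qquad \mu_r=-\int\Delta_rK_r\,ds,\qquad \psi_r=\int K_r(1-K_r)\,ds .$$

**LEMMA 2.1.** *(a) $\big|\int\Delta_r\varphi\,ds\big|\le\mu_r[\varphi]_\gamma$ for every $\varphi\in C^l[-r,r]$ with $[\varphi]_\gamma<\infty$, and $\psi_r=2\mu_r+\kappa_r>0$.*

*(b) $\kappa_r\uparrow\kappa\in(0,\infty)$, and (2.4) is attained by a bounded function $K_\infty$ with $K_\infty(s)+K_\infty(-s)=1$.*

*(c) If $\gamma\le1$ and $r\ge\frac12$, then*

$$K_r(s)=K_\infty(s)=\tfrac12+\tfrac12\operatorname{sgn}(s)\min(1,|2s|^\gamma),\qquad \kappa=\frac{\gamma^2}{2(\gamma+1)(2\gamma+1)}.$$

PROOF. (a) Since $K_r$ is a projection on a convex set, $\int\Delta_r(\varphi-K_r)\ge0$ whenever $[\varphi]_\gamma\le1$. Applying this to $\pm\varphi$ and rescaling gives the inequality. As $\Delta_r$ is odd almost everywhere,

$$\mu_r=-\int\Delta_r^2-\tfrac12\int\Delta_r\operatorname{sgn},\qquad \psi_r=-\int\Delta_r^2-\int\Delta_r\operatorname{sgn}.$$

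Hence $\psi_r=2\mu_r+\kappa_r$. Here $\mu_r\ge0$, and $\kappa_r>0$ because $H$ is discontinuous.

(b) A slowly rising smooth d.f. shows that $\kappa<\infty$. Clearly $\kappa_r$ increases and $\kappa_r\le\kappa$. A subsequence of $K_r$ converges in $C^l$ on compact intervals to a function $K_\infty$ with $[K_\infty]_\gamma\le1$ and the same symmetry. Fatou's lemma gives $\kappa\le\int(K_\infty-H)^2\le\lim\kappa_r$. Boundedness follows from the fact recalled above, applied to unit intervals.

(c) Symmetry and $[K]_\gamma\le1$ force $|K(s)-\frac12|\le\frac12|2s|^\gamma$. The displayed function is pointwise closest to $H$ under this restriction. Its seminorm is at most one, by concavity of $s^\gamma$. Integration gives $\kappa$. □

**LEMMA 2.2.** *Fix $r$. As $\beta\downarrow0$, uniformly in $x$ and over $\mathcal P$, the variable $\tilde Z=K_r((y-Y)/\beta)$ satisfies*

$$|E(\tilde Z\mid X=x)-G_x(y)|\le\mu_rM\beta^{1+\gamma},\qquad E\big((\tilde Z-\tfrac12)^2\mid X=x\big)\le\tfrac14-(1-o(1))\,g_*\psi_r\beta .$$

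PROOF. The first difference is $\beta\int\Delta_r(s)g_x(y-\beta s)\,ds$, and $[g_x(y-\beta\,\cdot)]_\gamma\le M\beta^\gamma$. Now apply Lemma 2.1(a). The second expectation equals $\frac14-\beta\int K_r(1-K_r)(s)\,g_x(y-\beta s)\,ds$. The densities allowed by A.I are equicontinuous, so the last integral is $\psi_rg_x(y)+o(1)$. □

## 3. Second Order Asymptotics of the Minimax Risk

Define

$$\Gamma_n=\kappa g_*\int w^2b\,d\nu,\qquad \Gamma_n^\times=\kappa g_*\bar b\int w^2d\nu. \tag{3.1}$$

Both are of order $N^{-1-1/(2\gamma)}$. Jensen's inequality for the measure $|w|\,d\nu$ gives $\Gamma_n^\times\le\Gamma_n$, with equality only when $|w|$ is constant $\nu$-almost everywhere on $\{w\neq0\}$. The estimator we propose is

$$\widehat G_r=\frac12+\sum_{i=1}^nw(X_i)\Big[K_r\Big(\frac{y-Y_i}{b(X_i)}\Big)-\frac12\Big], \tag{3.2}$$

where terms with $w(X_i)=0$ are omitted. Let $\widehat G_r^\times$ be the same estimator with $\bar b$ in place of $b(X_i)$, and let $G^0$ be the one with $H$ in place of $K_r$.

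**LEMMA 3.1.** *Under A.I–A.III, $\mathcal R(G^0)\le R_n$ and, for fixed $r$,*

$$\mathcal R(\widehat G_r)\le R_n-(\kappa_r/\kappa+o(1))\Gamma_n,\qquad \mathcal R(\widehat G_r^\times)\le R_n-(\kappa_r/\kappa+o(1))\Gamma_n^\times .$$

PROOF. The first bound follows from (2.1) and (2.2). For the others, let $\beta$ stand for $b(\cdot)$ or $\bar b$, and put $\Sigma=g_*\int w^2\beta\,d\nu$. In both cases (2.3) gives $M\int|w|\beta^{1+\gamma}d\nu=\Sigma/B$. By (2.1) and Lemma 2.2, the absolute bias is at most $B+\mu_r\Sigma/B$. Bounding the variance of each summand by its second moment, the variance is at most $\frac14\int w^2d\nu-(1-o(1))\psi_r\Sigma$. Since $\Sigma/B^2\to0$, the risk is at most $R_n-(\psi_r-2\mu_r+o(1))\Sigma$. Finally, $\psi_r-2\mu_r=\kappa_r$. □

For the lower bounds, let $Q$ be the uniform law on $\{v:|v-y|\le1/(2g_*)\}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and let $e(v)=\operatorname{sgn}(y-v)$. Call a family $(h_x)$ *admissible* if each $h_x$ is odd about $y$ and

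$$\langle h_x,e\rangle=2D(x),\qquad g_*[h_x]_\gamma\le M,\qquad \sup_{x,v}|h_x(v)|=O(N^{-1/2}).$$

For large $n$ and $|t|\le1$, the laws $dG_x=(1+th_x)\,dQ$ then define a member $P_t$ of $\mathcal P$, with $g_x(y)=g_*$ and $G_x(y)=\frac12+tD(x)$. Put

$$I=\int\|h_x\|^2d\nu,\qquad I_\times=\sup_{\|k\|=1}\int\langle h_x,k\rangle^2d\nu .$$

**LEMMA 3.2.** *Let $(h_x)$ be admissible. Let $I'$ be $I_0$ for unsmoothed estimators, $I_\times$ for product type estimators, and $I$ otherwise.*

*(a) Every linear $T$ has $\mathcal R(T)\ge D(x_0)^2/(1+I')$.*

*(b) The same bound, multiplied by $1-O(N^{-1})$, holds for the maximum MSE of a linear $T$, and for $\mathcal R(T)$ when $T$ is arbitrary. The $O$ term does not depend on $T$.*

PROOF. We may assume that the risk is finite. Write a linear $T$ as $c(\mathbf X)+\sum W_i$ with $\langle W_i(\mathbf X,\cdot),1\rangle=0$, and put

$$V=E\sum\|W_i\|^2,\qquad m=E\sum\langle h_{X_i},W_i\rangle .$$

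Then $E_tT=E_0T+tm$ and $\operatorname{Var}_0T\ge V$. The Cauchy–Schwarz inequality gives $m^2\le VI'$. Indeed, all the $W_i$ are multiples of $e$ in the unsmoothed case, and multiples of one fixed unit vector in the product case. The squared biases at $t=\pm1$ average to at least $(D(x_0)-m)^2$. Hence

$$\mathcal R(T)\ge(D(x_0)-m)^2+m^2/I'\ge D(x_0)^2/(1+I'),$$

which is (a). The variances at $t=\pm1$ average to at least $V-E\sum\langle h_{X_i},W_i\rangle^2\ge V(1-O(N^{-1}))$. This proves the statement on the maximum MSE.

Now let $T$ be arbitrary. Since $h_x$ is odd, the Fisher information of $P_t$ is

$$\iint\frac{h_x^2}{1+th_x}\,dQ\,d\nu=\iint\frac{h_x^2}{1-t^2h_x^2}\,dQ\,d\nu\le I(1+O(N^{-1})).$$

The information in $\mathbf X$ and the indicators is $\int4D^2(1-4t^2D^2)^{-1}d\nu\le I_0(1+O(N^{-1}))$. Let $\bar I$ be the relevant bound. The likelihood is a polynomial in $t$ that is bounded away from zero and infinity, so the Cramér–Rao inequality applies. Integrating $|dE_tT/dt|$ over $[-1,1]$ gives

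$$D(x_0)\le\sup|ET-\theta|+(\bar I\sup\operatorname{Var}T)^{1/2}\le\{(1+\bar I)\,\mathcal R(T)\}^{1/2}.\qquad\square$$

We can now state the main result.

**THEOREM 3.1.** *Assume A.I–A.III.*

*(a) The infimum of $\mathcal R(T)$ equals*

$$\begin{array}{ll}
R_n&\text{over unsmoothed linear estimators,}\\
R_n-(1+o(1))\Gamma_n^\times&\text{over product type estimators,}\\
R_n-(1+o(1))\Gamma_n&\text{over all linear estimators.}
\end{array}$$

*The last value is attained by $\widehat G_r$ if $r\to\infty$ slowly enough, and by $\widehat G_{1/2}$ if $\gamma\le1$.*

*(b) Up to an added term $O(N^{-2})$, all three formulas hold for the maximum MSE.*

*(c) Up to an added term $O(N^{-2})$, the first formula holds for $\mathcal R$ over all unsmoothed estimators, and the third holds for $\mathcal R$ over all estimators.*

*The added terms are $o(\Gamma_n)$ when $\gamma>1/2$.*

PROOF. The upper bounds follow from Lemmas 3.1 and 2.1, since the maximum MSE is at most $\mathcal R$. For the lower bounds we use Lemma 3.2 and the convexity inequality

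$$\frac{D(x_0)^2}{1+I'}\ge R_n-B^2(I'-I_0). \tag{3.3}$$

We first construct a rounded version of $e$. The function $\tilde\phi_\beta(v)=2K_\infty((y-v)/\beta)-1$ satisfies $\|\tilde\phi_\beta-e\|^2\le4g_*\kappa\beta$. Hence $c_\beta=\langle\tilde\phi_\beta,e\rangle\to1$ as $\beta\to0$. Write $\phi_\beta=\tilde\phi_\beta/c_\beta=e+\xi_\beta$. Then $\phi_\beta$ is odd about $y$, uniformly bounded for small $\beta$, and

$$\xi_\beta\perp e,\qquad\|\xi_\beta\|^2\le(4+o(1))g_*\kappa\beta,\qquad[\phi_\beta]_\gamma\le(2+o(1))\beta^{-\gamma}. \tag{3.4}$$

Fix $\eta>0$, and take

$$h_x=2D(x)\,\phi_{(1+\eta)b(x)}, \tag{3.5}$$

with $h_x=0$ where $D(x)=0$. Since $Mb(x)^\gamma=4g_*|D(x)|$, this family is admissible for large $n$. By (3.4),

$$B^2(I-I_0)=4B^2\int D^2\|\xi_{(1+\eta)b}\|^2d\nu\le(1+\eta+o(1))\Gamma_n .$$

As $\eta$ is arbitrary, this proves the lower bounds for general estimators. The unsmoothed bounds follow from the same family with $I'=I_0$.

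For product type estimators we need a different family. Put $\bar D=\bar w/(4B)=\int D^2d\nu/\int|D|\,d\nu$, $\beta'=(1+\eta)\bar b$ and $\beta''=A\bar b$, and take

$$h_x=2\bar D\operatorname{sgn}(D(x))\,\phi_{\beta'}+2\big[D(x)-\bar D\operatorname{sgn}(D(x))\big]\phi_{\beta''}. \tag{3.6}$$

The first term uses at most the fraction $(1+\eta)^{-\gamma}+o(1)$ of the permitted seminorm. The second uses a fraction $O(A^{-\gamma})$, because $\sup|D|=O(\bar D)$. So (3.6) is admissible for a large fixed $A$ and all large $n$.

Write $h_x=2D(x)e+\zeta_x$, where $\zeta_x\perp e$. Then $z_n:=\int\|\zeta_x\|^2d\nu=O(N\cdot N^{-1}\bar b)\to0$. By the definition of $\bar D$, the terms in $\xi_{\beta''}$ cancel on weighted average:

$$\int D(x)\zeta_x\,d\nu=\tfrac12I_0\,\xi_{\beta'} .$$

Let $k$ be a unit vector whose component orthogonal to $e$ has norm $u$. Then

$$\int\langle h_x,k\rangle^2d\nu\le I_0(1-u^2)+2uI_0\|\xi_{\beta'}\|+u^2z_n\le I_0+\frac{I_0^2\|\xi_{\beta'}\|^2}{I_0-z_n}.$$

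Since $4B^2I_0=\int w^2d\nu$, (3.4) gives $B^2(I_\times-I_0)\le(1+\eta+o(1))\Gamma_n^\times$. Lemma 3.2 and (3.3) complete the proof. □

**REMARK 3.1.** For $\gamma=1$, $K_\infty$ is a uniform d.f., the shape that Jones [9] found best without covariates. The rule (3.2) then replaces each jump of the weighted empirical d.f. by a linear ramp, and all ramps have the same absolute slope $MB/g_*$. A product kernel gives them the same width instead. The distinction parallels that between the Schweppe and Mallows weightings in robust regression (Hampel et al. [6]).

## 4. Relative Deficiencies

Except in Theorem 4.2, let the $X_i$ be uniform on $[0,1]$ and let $0<x_0<1$. This is the rank scale on which the smoothness assumption of [13] is stated. For $0<\alpha\le2$ and $L>0$, let $\mathcal C_\alpha$ consist of the functions $f$ with

$$|f(x)-f(x_0)-c(x-x_0)|\le L|x-x_0|^\alpha\quad\text{for all }x \tag{4.1}$$

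for some $c$, where $c=0$ if $\alpha\le1$. Classes of this kind, and their optimal weights, go back to Sacks and Ylvisaker [16]. Put

$$J_q=\int_{-1}^1(1-|t|^\alpha)^q\,dt,\qquad a=\Big(\frac{2\alpha+1}{4J_1L^2n}\Big)^{1/(2\alpha+1)} .$$

**LEMMA 4.1.** *For large $n$, $\mathcal C_\alpha$ satisfies A.III with $D(x)=L(a^\alpha-|x-x_0|^\alpha)_+$, $B=La^\alpha/(2\alpha+1)$ and $N=2na$. Moreover $b(x_0)=(4g_*La^\alpha/M)^{1/\gamma}$ and*

$$R_n=\frac1{2J_1N},\qquad\frac{\Gamma_n}{R_n}=4\kappa g_*b(x_0)\frac{J_{2+1/\gamma}}{J_1},\qquad\frac{\Gamma_n^\times}{\Gamma_n}=\Big(\frac{J_2}{J_1}\Big)^{1/\gamma}\frac{J_2}{J_{2+1/\gamma}}<1. \tag{4.2}$$

PROOF. With $t=(x-x_0)/a$, the choice of $a$ gives $w(x)=(1-|t|^\alpha)_+/(naJ_1)$. This function is nonnegative and symmetric about $x_0$, and $\int w\,d\nu=1$. Its bias over $\mathcal C_\alpha$ is therefore at most

$$L\int w|x-x_0|^\alpha d\nu=La^\alpha(1-J_2/J_1).$$

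This equals $B$, because $J_2/J_1=2\alpha/(2\alpha+1)$, and it is attained at $D$. The rest follows by substitution, using $R_n=w(x_0)/4$. □

Define the *minimax deficiency* $d_n$ as the least $d\ge0$ for which the infimum of the risk over unsmoothed estimators, with $n+d$ observations, does not exceed the infimum over all competitors with $n$ observations. As in [13], we also measure it in effective sample size, by $N(n+d_n)-N(n)$.

**THEOREM 4.1.** *Assume A.I and A.II with $\mathcal C=\mathcal C_\alpha$.*

*(a) For linear estimators and the risk $\mathcal R$,*

$$d_n=(1+o(1))\,4\kappa g_*\frac{J_{2+1/\gamma}}{J_2}\,n\,b(x_0)+O(1). \tag{4.3}$$

*Thus $d_n\to\infty$ if $\gamma>\alpha/(2\alpha+1)$, and $d_n$ is bounded otherwise.*

*(b) For arbitrary estimators and the risk $\mathcal R$, or for linear estimators and the maximum MSE, (4.3) holds with remainder $O(n/N)$ in place of $O(1)$.*

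*(c) In each of these cases, $N(n+d_n)-N(n)$ is of exact order $N^{1-1/(2\gamma)}$ if $\gamma>1/2$, and is bounded if $\gamma\le1/2$.*

PROOF. For large $n$, $R_n$ is exactly a constant multiple of $n^{-J_2/J_1}$. By Theorem 3.1,

$$\frac{R_{n+d_n}}{R_n}=1-(1+o(1))\frac{\Gamma_n}{R_n}+O(\varepsilon_n),$$

where $\varepsilon_n=1/n$ in case (a), from rounding, and $\varepsilon_n=1/N$ in case (b). Solving for $d_n$ and using (4.2) gives (a) and (b); note that $nb(x_0)\asymp n^{1-\alpha/(\gamma(2\alpha+1))}$. Part (c) follows because $N(n)$ is proportional to $1/R_n$. □

**COROLLARY 4.1.** *Let $\alpha=2$ and $\gamma=1$, so that $a=(15/(16L^2n))^{1/5}$. In each case of Theorem 4.1,*

$$d_n\sim\frac87\,\frac{g_*^2L}{M}\,na^2\asymp n^{3/5}.$$

*An optimal bivariate kernel is the uniform density on the lens*

$$\{(t,s):|s|\le\tfrac12(1-t^2)\},\qquad t=\frac{x-x_0}{a},\quad s=\frac{y-v}{b(x_0)} .$$

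*The best product kernel obtains the fraction $14/15$ of the optimal gain.*

PROOF. Here $\kappa=1/12$, $J_2/J_1=4/5$ and $J_3/J_2=6/7$. The kernel in (3.2) is $\frac34(1-t^2)K_\infty(s/(1-t^2))$. Its derivative in $s$ is $\frac34$ on the lens and zero outside. □

The part missed by product kernels is thus of the same order as the whole gain from smoothing.

**REMARK 4.1.** Assumption A.II restricts $G_x(v)$ only at $v=y$, whereas [13] assumes smoothness in $x$ at every level $v$. For $\gamma\le1$ and the class $\mathcal C_\alpha$, Theorems 3.1 and 4.1 remain true if (4.1) is imposed on $x\mapsto G_x(v)$ for every $v$.

Only the lower bounds need checking. By Lemma 2.1(c), the family (3.5) has $|h_x(v)|=\min(2D(x),C|y-v|^\gamma)/c_{(1+\eta)b(x)}$, with $C$ free of $x$. This increases with $D(x)$, since $c_\beta$ decreases in $\beta$. So $h_{x_0}-h_x$ has the sign of $y-v$. The same is true of (3.6), because $\bar D\le D(x_0)$. In both families, therefore, $|G_x(v)-G_{x_0}(v)|$ is largest at $v=y$, where it is at most $L|x-x_0|^\alpha$.

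### Unknown design

In the Lipschitz case an RNN estimator attains the bound without knowledge of the design. Take $\alpha=1$ and $k=\lfloor na\rfloor$. For $1\le j\le k$, let $X_{[j]}$ and $X_{[-j]}$ be the $j$th covariate values to the right and to the left of $x_0$, with responses $Y_{[j]}$ and $Y_{[-j]}$. Set

$$\widehat G^{\rm RNN}=\sum_{1\le|j|\le k}w_jK_r\Big(\frac{y-Y_{[j]}}{b_j}\Big),\qquad w_j=\frac{k-|j|+\frac12}{k^2},\qquad b_j=\Big(\frac{g_*w_j}{MB}\Big)^{1/\gamma}.$$

If either side has fewer than $k$ observations, put $\widehat G^{\rm RNN}=\frac12$. The weights sum to one. So for $\gamma\le1$ and $r=\frac12$ the displayed sum is a genuine d.f. in $y$.

**THEOREM 4.2.** *Let the $X_i$ have an unknown continuous d.f. $F$, with $F(x_0)$ in a fixed compact subinterval of $(0,1)$. Assume A.I and $|G_x(y)-G_{x'}(y)|\le L|F(x)-F(x')|$ for all $x,x'$. Choose $r$ as in Theorem 3.1, and let $R_n,\Gamma_n$ be those of Lemma 4.1 with $\alpha=1$. Then, over this model,*

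$$\mathcal R(\widehat G^{\rm RNN})\le R_n-(1+o(1))\Gamma_n+O(N^{-2}).$$

*If $\gamma>1/2$, no estimator does better to second order, even if $F$ is known.*

PROOF. It suffices to treat fixed $r$, with $\kappa_r$ in place of $\kappa$. Outside an event of exponentially small probability, $|F(X_{[j]})-F(x_0)|$ coincides with a Beta$(|j|,n+1-|j|)$ variable. To see this, wrap $[0,1]$ into a circle. That variable has mean at most $|j|/n$ and variance at most $k/n^2=O(N^{-2})$.

Hence $\sum w_jG_{X_{[j]}}(y)$ has variance $O(N^{-2})$. Up to an exponentially small term, its absolute bias is at most $L\sum w_j|j|/n=B(1+O(N^{-1}))$.

Given $\mathbf X$, the responses are independent and Lemma 2.2 applies to each. The conditional smoothing bias is $O(\bar b^{1+\gamma})$, so it adds only $O(N^{-2})+o(\Gamma_n)$ to the variance of the conditional mean. Finally,

$$\sum w_j^2=(1+O(N^{-1}))\int w^2d\nu,\qquad\sum w_j^2b_j\sim\int w^2b\,d\nu .$$

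The computation of Lemma 3.1 now gives the bound. The last assertion follows from the proof of Theorem 3.1(c), since $D$ is Lipschitz with constant $L$. □

### Mean square error of nonlinear estimators

For the maximum MSE, nonlinear estimators need not be matched by linear ones even to first order, and we have no formula for the minimax risk. The two minimax risks can nevertheless be compared directly.

**THEOREM 4.3.** *Fix $\Lambda>0$. Assume A.I and A.II with $\mathcal C=\{f\in\mathcal C_\alpha:\sup|f|\le\Lambda a^\alpha\}$, and let $N=2na$. Let $\rho_n$ be the minimax MSE over all estimators, and $\rho_n^0$ that over all unsmoothed estimators. Then, for every $\gamma>0$,*

$$1-\rho_n/\rho_n^0\asymp N^{-1/(2\gamma)} .$$

PROOF. We have $\rho_n^0\asymp N^{-1}$. The constant estimator $\frac12$ gives the upper bound. The two points $f=\pm\min(1,\Lambda/L)D$ have bounded Kullback–Leibler divergence and give the lower bound.

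*The gain is at most of this order.* Let $\chi$ be smooth and odd, with $|\chi|\le1$ and $\chi=\operatorname{sgn}$ outside $[-1,1]$. Put $\chi_\beta(v)=\chi((y-v)/\beta)$, where $\beta=AN^{-1/(2\gamma)}$ and $A$ is a large constant. For every $f\in\mathcal C$, the laws $dG_x=(1+2f(x)\chi_\beta)\,dQ$ belong to $\mathcal P$, and

$$G_x(y)=\tfrac12+\omega f(x),\qquad\omega=\langle\chi_\beta,e\rangle\in[1-4g_*\beta,\,1].$$

Such a response can be simulated from a Bernoulli variable $Z$ with mean $\frac12+f(x)$, by drawing from $(1+(2Z-1)\chi_\beta)\,dQ$. So any estimator $T$ yields a randomized estimator $\frac12+(T-\frac12)/\omega$ of $\frac12+f(x_0)$ from Bernoulli data. Averaging out the randomization gives $\rho_n^0\le\omega^{-2}\rho_n$, as required.

*The gain is at least of this order.* Let $\delta,\epsilon,\eta\in(0,1)$ be constants to be chosen; $c$ and $C$ below do not depend on them. Put

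$$\beta=\eta N^{-1/(2\gamma)},\qquad\lambda=\epsilon\beta,\qquad\mathcal W=\{x:|x-x_0|\le\delta a\}.$$

Let $Z_i=I_{[Y_i\le y]}$. Define $\tilde Z_i=K_1((y-Y_i)/\beta)$ if $X_i\in\mathcal W$, and $\tilde Z_i=Z_i$ otherwise. Any unsmoothed estimator $U(\mathbf X,Z_1,\dots,Z_n)$ extends uniquely to a function that is affine in each $Z_i$. Let $\tilde U$ be this extension evaluated at the $\tilde Z_i$.

Fix a member of $\mathcal P$ and put $p_i=E(\tilde Z_i\mid\mathbf X)$. Let $E'$ denote expectation when, given $\mathbf X$, the $Z_i$ are independent Bernoulli$(p_i)$ variables. Let $\bar U$ be the $E'$-conditional mean of $U$ given $\mathbf X$ and the $Z_i$ with $X_i\notin\mathcal W$, and put $V(U)=E'(U-\bar U)^2$. By Lemma 2.2,

$$\operatorname{Var}(\tilde Z_i\mid\mathbf X)\le(1-c\beta)\,p_i(1-p_i)\qquad\text{for }X_i\in\mathcal W .$$

Expand $U-\theta$ in the products $\prod_{i\in\mathcal S}(Z_i-p_i)$, $\mathcal S\subset\{1,\dots,n\}$; this is the Hoeffding decomposition. The products are conditionally orthogonal, both under $E'$ and after substituting the $\tilde Z_i$. Each one that involves an observation in $\mathcal W$ loses at least the fraction $c\beta$ of its second moment. Hence

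$$E(\tilde U-\theta)^2\le E'(U-\theta)^2-c\beta V(U). \tag{4.4}$$

Now take an unsmoothed $T$ with maximum MSE at most $(1+\beta^2)\rho_n^0$. After truncation we may assume $|T-\frac12|\le\Lambda a^\alpha$, so that $(T-\theta)^2\le C/N$. By Lemma 2.2, the $\chi^2$ divergence between the two laws of $(\mathbf X,Z_1,\dots,Z_n)$ is at most $CN\beta^{2+2\gamma}=C\eta^{2\gamma}\beta^2$. Therefore

$$E'(T-\theta)^2\le\rho_n^0+(C\eta^\gamma+o(1))\beta/N. \tag{4.5}$$

Inequality (4.4) gives little when $V(T)$ is small. To cover that case we mix $T$ with the local average

$$S=\tfrac12+(\delta N)^{-1}\sum_{X_i\in\mathcal W}(Z_i-\tfrac12).$$

We have $V(S)\le1/(4\delta N)$. By (4.1) and Lemma 2.2, $\bar S$ has absolute bias at most $L(\delta a)^\alpha+C\beta^{1+\gamma}$, and its variance is $O(N^{-2})$. It follows that

$$E'(T-\theta)(S-\theta)=E'(T-\theta)(\bar S-\theta)+E'(T-\bar T)(S-\bar S)\le\frac{C\delta^\alpha+o(1)}N+\Big(\frac{V(T)}{4\delta N}\Big)^{1/2}.$$

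Apply (4.4) to $U=(1-\lambda)T+\lambda S$. For large $n$, $V(U)\ge\frac14V(T)-\lambda^2V(S)$. The terms containing $V(T)$ contribute at most

$$\lambda\Big(\frac{V(T)}{\delta N}\Big)^{1/2}-\frac{c\beta}4V(T)\le\frac{\lambda^2}{c\beta\delta N}.$$

Together with (4.5), this gives, uniformly over $\mathcal P$,

$$E(\tilde U-\theta)^2\le\rho_n^0-2\lambda\rho_n^0+\frac{C\lambda}N\Big(\delta^\alpha+\frac\epsilon\delta+\frac{\eta^\gamma}\epsilon+o(1)\Big).$$

Choose $\delta$, then $\epsilon$, then $\eta$ small. Since $\rho_n^0\asymp N^{-1}$, the right side is at most $(1-\lambda)\rho_n^0$ for large $n$. The estimator $\tilde U$ does not depend on the member of $\mathcal P$, and $\lambda\asymp N^{-1/(2\gamma)}$. □

## 5. Concluding Remarks

The optimal bandwidths depend on $\gamma$, $M$, $g_*$ and the class $\mathcal C$; we have not considered choosing them from the data. For the maximum MSE of nonlinear estimators we have obtained the order of the gain, on shrinking neighborhoods, but not its constant. We have also not shown that the constant of Theorem 3.1 survives for $\gamma>1$ when smoothness in $x$ is imposed at every level of the response.
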